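# Streaming Robust PCA When Almost Every Entry Is Corrupted

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust PCA on a stream $x_t=Az_t+s_t\in\mathbb R^n$, where the rank-$r$ signal has Gaussian factors and the corruptions $s_t$ are deterministic. We show that $s_t$ need not be sparse. A polynomial-time algorithm recovers the signal to any accuracy even if 99% of the entries of every sample are corrupted, with arbitrary signs and magnitudes. The unknown clean positions only have to form a well-connected pattern, and the rank may grow as a power of $n$. In particular, any corrupted fraction below $1/2$ per row and column can be placed arbitrarily, and $1/2$ is sharp. The algorithm makes one pass, needs no initial estimate and tolerates dense noise. For bounded rank and condition number it uses $n\,\mathrm{polylog}(n)$ memory.

## 1 Introduction

Robust PCA asks for the two summands of $X=L+S$, where $L$ has low rank and $S$ holds the errors. Shi and Niranjan [2017] posed a streaming version with Gaussian coefficients and deterministic errors. Like the batch theory of deterministic errors, their analysis needs $S$ to be sparse. Guarantees for a corrupted majority exist, but they assume independent random signs. Linear regression needs no such assumption: with a Gaussian design, deterministic errors in 99% of the responses can be removed efficiently. We prove the same for PCA.

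The obstacle is that $S$ can imitate the signal. Let $L'$ be an independent copy of $L$, and let $S$ equal $L'$ on a random 99% of the entries and zero elsewhere. Then $X$ has $2r$ strong components, and $L+L'$ fits about 99 times as many entries as $L$ does. Goodness of fit therefore points to the wrong matrix.

### 1.1 Our Contribution

Let $\gamma$ measure the density and connectivity of the clean positions. To our knowledge, Theorem 3.1 is the first polynomial-time guarantee of unique recovery at polynomial rank from a majority of deterministic errors. It has three features.

1. Any constant $\gamma>0$ is allowed, for rank and condition number up to $n^{\Omega(\gamma^2)}$. The errors need no symmetry, no independence between entries and no bound on their size.
2. The final iteration converges linearly. If the clean entries carry noise of a small constant size, the estimate is still consistent.
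3. One initial block is stored. Every later sample is cleaned on arrival in $O(nr)$ memory.

The main idea is to use Stein's identity to certify that a direction comes from the corruption. A spurious component that passes all our tests would behave like Gaussian noise added to the errors, and such noise would leave too few entries clean.

### 1.2 Related work

**PCA:** Mitliagkas et al. [2013] and Jain et al. [2016] analyze streaming PCA on uncorrupted data.

**Robust PCA:** For deterministic errors, Chandrasekaran et al. [2011], Hsu et al. [2011] and Netrapalli et al. [2014] tolerate a fraction at most of order $1/r$ per row and column. Their results cover every incoherent $L$, which ours does not. Candès et al. [2011] allow a small constant fraction at random positions. Ganesh et al. [2010] allow any fraction below one, with random positions and random signs. d'Orsi et al. [2021b] obtain consistency with a vanishing clean fraction when the noise entries are independent and symmetric. For Gaussian samples, Kong et al. [2023] recover an arbitrary subspace from an $O(1/r)$ fraction of randomly placed errors.

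In the streaming setting, Shi and Niranjan [2017] treat rank one, with a sparsity bound that depends on the current estimation error. Narayanamurthy and Vaswani [2018] track a changing subspace from a good initial estimate, with an $O(1/r)$ fraction of errors per sample.

**Regression and techniques:** The regression result above was developed by Tsakonas et al. [2014], Bhatia et al. [2017] and d'Orsi et al. [2021a]. There, flipping the signs of the observations makes deterministic noise symmetric. In a matrix only whole rows and columns can be flipped, which leaves a low-rank imitation intact.

Stein vectors come from non-Gaussian component analysis [Blanchard et al., 2006]. Low-degree proofs of anti-concentration underlie list-decodable regression [Karmalkar et al., 2019; Raghavendra and Yau, 2020]. We also use the method of Frank and Wolfe [1956], and a local iteration close to those of Cai et al. [2019] and Tong et al. [2021].

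## 2 Problem Setup

### 2.1 Model

We observe $x_t=Az_t+s_t$ with $A=G\Lambda$. The rows $g_i$ of $G$ and the vectors $z_t$ are independent $\mathcal N(0,I_r)$. The matrix $\Lambda$ is diagonal and unknown, and $a_i=\Lambda g_i$ is row $i$ of $A$. The sequence $(s_t)$ is fixed, or more generally independent of the signal. The first $B$ samples form the $n\times B$ matrix
$$X=L+S,\qquad L=AZ^\top .$$

Unlike Shi and Niranjan, we take $A$ to be random. An adversary who knew $A$ could add $Az'$ to half of a sample, which would then match $Az_t$ and $A(z_t+z')$ equally often.

### 2.2 Notations and Assumptions

**All sums over $i\in[n]$ or $t\in[B]$ in inner products, norms and matrix products are averages.** Sums over other indices are ordinary sums. Thus $Z^\top Z=\operatorname{avg}_tz_tz_t^\top$ and $\|M\|_F^2=\operatorname{avg}_{i,t}M_{it}^2$. Singular values, projectors and the pseudoinverse $M^\dagger$ refer to these inner products.

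We write $M_i$ for a row, $\|M\|$ for the operator norm and $\|M\|_\infty$ for the largest absolute entry. The largest row and column norms are $\|M\|_{\rm row}$ and $\|M\|_{\rm col}$. Entrywise product and quotient are $\circ$ and $\oslash$. The projectors onto the row and column spaces of $L$ are $P$ and $Q$.

For $\Omega\in\{0,1\}^{n\times B}$, put
$$\alpha_i=\operatorname{avg}_t\Omega_{it},\qquad \beta_t=\operatorname{avg}_i\Omega_{it},\qquad \bar\Omega_{it}=\Omega_{it}/\sqrt{\alpha_i\beta_t}.$$
The top singular value of $\bar\Omega$ is $1$, with singular vectors proportional to $\sqrt\alpha$ and $\sqrt\beta$. For $0<\gamma\le1/2$, call $\Omega$ *$\gamma$-connected* if all $\alpha_i,\beta_t\ge\gamma$ and the second singular value is at most $1-\gamma$. Section 4 gives examples.

Our assumptions are the following.

1. **Low-rank part:** $I\preceq\Lambda\preceq\kappa I$.
2. **Corruption:** an entry is *clean* if its error is at most $\sigma$ in absolute value, where $0\le\sigma\le c\gamma^2$. The clean entries of $X$ contain an unknown $\gamma$-connected pattern $\Omega$. Each later sample has at least $\gamma n$ clean entries.
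3. **Size:** $n\ge B\ge p^{C/\gamma^2}$, where $p=C_0\,r\kappa\gamma^{-1}\log n$.

The absolute constant $c$ is small, $C_0$ and $C_1$ (used below) are large, and $C$ is chosen last. The algorithm knows $r,\kappa,\gamma,\sigma$.

We write $\mathrm{poly}$ for a quantity at most $p^{O(1/\gamma^2)}$, with an implied constant independent of $C$. A quantity is *negligible* if it is at most $\mathrm{poly}\cdot B^{-1/4}$. The notation $M\approx M'$ means that the Frobenius or Euclidean distance is negligible. By the choice of $C$, each negligible quantity below is at most $B^{-1/5}$, and is smaller than each $1/\mathrm{poly}$ with which it is compared.

### 2.3 Algorithm

Stage 1 finds a small feature space that contains the signal. Stage 2 removes the spurious features. Stage 3 refines the result and cleans the rest of the stream.

**Stage 1.** Define $\psi$ by $\psi(0)=0$ and
$$\psi'(x)=\int_{-1}^1(1-|\xi|)e^{\mathrm i\xi x}\,d\xi=\Big(\frac{\sin(x/2)}{x/2}\Big)^2 .$$
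Then $|\psi|\le\pi$, $\psi'\ge0$, $\psi'\ge1/2$ on $[-2,2]$, and $|\psi^{(j)}|\le1$ for $j\ge1$. Let $\psi_R(x)=R\psi(x/R)$. These functions act entrywise. Put
$$H_{it}=\frac{\psi_p(X_{it})}{\operatorname{avg}_\tau\psi'(X_{i\tau}/p)},\qquad H'_{it}=\frac{\psi_p(X_{it})}{\operatorname{avg}_j\psi'(X_{jt}/p)}.$$

Fix a smooth even $\theta:\mathbb R\to[0,1]$ that is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Set $R=B^{1/4}$, $q=\lceil2/\gamma^2\rceil$ and
$$f_1(x)=x^{2q}\theta(x/p),\qquad f_2(x)=\theta(x/p^{2q})-\theta(4x).$$
The functions $f_1,f_2$ act on eigenvalues. This stage outputs features $v_t\in\mathbb R^m$ and coefficients $w_i\in\mathbb R^m$.

**Stage 2.** Let $\rho_0=1000/\gamma$, $k=\lceil200\rho_0^2\rceil$ and $\chi(v)=\exp\big(-\sqrt{1+\gamma\|v\|^2/(2m)}\big)$. For $u\in\mathbb R^m$, the family $\mathcal F(u)$ consists of the functions
$$\Phi(v,x)=\chi(v)\mu(v)\quad\text{and}\quad\Phi(v,x)=\chi(v)\mu(v)\,\psi^{(j)}\Big(\frac{x-u\cdot v}{\zeta}\Big).$$
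Here $\mu$ is a monomial of degree at most $2k+1$, $0\le j\le k$, and $\zeta$ is a power of two in $[p^{-2},p^2]$. The *Stein vector* of $\Phi$ in row $i$ is
$$\mathrm{st}_i(\Phi)=\operatorname{avg}_t\big(v\,\Phi-\nabla_v\Phi-w_i\,\partial_x\Phi\big)(v_t,X_{it}).$$

**Stage 3.** Let $\mathrm{clip}_\zeta$ truncate each entry to $[-\zeta,\zeta]$. Given an accuracy $\epsilon\in(0,1/2)$, set $\nu=\sqrt{(r+\log n)/B}$, $\bar h=\lceil10\gamma^{-2}\log(1/\epsilon)\rceil$ and
$$\delta_h=\max\{(1-\gamma^2/10)^hB^{-1/5},\ C_1\sigma\nu/\gamma^2\},\qquad \delta'_j=\max\{(1-\gamma/4)^jp,\ p^6\delta_{\bar h}\}.$$

**Algorithm 1: Robust PCA by Stein Tests**

*Stage 1*

1. Store $X$. Set $Y=\psi_R(X)$ and $\hat\Pi=\psi'(X/R)$.
2. Set $K=f_1\big((Y^\top Y)^{1/2}\big)\oslash(\hat\Pi^\top\hat\Pi)^q$ and $\tilde L=Hf_2(K)$.
3. Find an interval of length $p^{-5}$ in $[1/4,1/2]$ that contains no singular value of $\tilde L$. Let $V\in\mathbb R^{B\times m}$ hold the right singular vectors above it, and set $W=\tilde LV$. Their rows are $v_t$ and $w_i$.

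*Stage 2*

4. For each $i$, start at $u=w_i$. While some $u'=w_i\pm p^{7k}\,\mathrm{st}_i(\Phi)$ with $\Phi\in\mathcal F(u)$ has $\langle u,u-u'\rangle>1/200$, replace $u$ by the point of least norm on the segment $[u,u']$. The final $u$ is row $i$ of $\hat W$.
5. Let $\hat P_*$ project onto the bottom $r$ right singular vectors of $W-\hat W$. Set $L_0=H(W\hat P_*V^\top)^\dagger H'$.

*Stage 3*

6. For $0\le h<\bar h$, let $\hat P,\hat Q$ be the row and column projectors of $L_h$. Set $Y=\mathrm{clip}_{\sigma+p^6\delta_h}(X-L_h)$ and
$$L_{h+1}=\big(L_h+(I-\hat Q)Y\hat P\big)\,L_h^\dagger\,\big(L_h+\hat QY\big).$$
7. Output $\hat L=L_{\bar h}$. Keep only a basis of its column space, with projector $\hat Q$.
8. For each later $x_t$, start at $\ell_0=0$ and iterate $\ell_{j+1}=\ell_j+\hat Q\,\mathrm{clip}_{\sigma+p^2\delta'_j}(x_t-\ell_j)$ for $\lceil4\gamma^{-1}\log(p/\epsilon)\rceil$ steps. Output the last iterate $\hat\ell_t$.

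**Remark 2.1.** We count real arithmetic operations. Evaluating a fixed scalar function costs $O(1)$, and an $n\times B$ SVD costs $O(nB^2)$. The constants are very large, so the result concerns polynomial-time solvability and makes no claim of practicality.

## 3 Analysis

We state the main theorem and one result for each stage. The proofs are in the appendix. Throughout, "with high probability" means with probability $1-O(n^{-10})$.

**Theorem 3.1.** *Under the assumptions of Section 2.2, with high probability,*
$$\|\hat L-L\|_F\le\bar\epsilon:=\epsilon+\frac{C_1\sigma}{\gamma^2}\sqrt{\frac{r+\log n}{B}},\qquad \|\hat L-L\|_\infty\le p^6\bar\epsilon .$$
*For each $t>B$, with high probability, $\|\hat\ell_t-Az_t\|_\infty\le p^8\bar\epsilon$.*

*The first block takes $O(nB^2\log(1/\epsilon))$ operations and $O(nB)$ memory. Each later sample takes $O(nr\gamma^{-1}\log(p/\epsilon))$ operations and $O(nr)$ memory.*

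When $\sigma=0$, both the signal and the corruption are recovered to any accuracy, with a block length independent of $\epsilon$. For fixed $\gamma$ and $r\ge\log n$, the noise term has the same order as the error of PCA under Gaussian noise of variance $\sigma^2$ without outliers. The model is invariant under transposition, so the theorem also solves the batch problem, with $B$ the smaller dimension.

**Proof outline:** Theorem 3.2 reduces each row to a regression on Gaussian features mixed with spurious ones. Theorem 3.3 separates the two kinds and gives a warm start. Theorem 3.4 then gives the error bounds, since $\delta_{\bar h}\le\bar\epsilon$. Stage 1 costs $O(nB^2)$. Step 4 costs $\mathrm{poly}\cdot B\le B^2$ per row. Each iteration of Step 6 costs $O(nBr)$ in factored form, and $r/\gamma^2\le B$.

### 3.1 The Feature Space

Saturating the data controls large errors, but it multiplies the signal by an uneven mask. Step 2 divides this mask out. What remains is close to the signal plus a matrix that does not depend on $Z$.

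**Theorem 3.2.** *There are matrices $U_j\in\mathbb R^{B\times j}$, $0\le j\le p^5$, with orthonormal columns and depending only on $(A,S)$, for which the following holds with high probability. Step 3 succeeds, $r\le m\le p^5$, $\|w_i\|\le p^2$, and all singular values of $W$ are at least $1/4$. Moreover, some orthogonal matrix $O=[O_1,O_2]$ with $O_1\in\mathbb R^{m\times r}$ satisfies*
$$VO\approx[Z,U_{m-r}],\qquad O_1^\top w_i\approx a_i\quad\text{for all }i.$$

### 3.2 Removing the Spurious Features

Let $P_*=O_1O_1^\top$. Every Stein vector is almost orthogonal to the range of $P_*$, so Step 4 preserves the signal. We show that it cannot halt while $u$ has a large spurious part.

**Theorem 3.3.** *With high probability, each loop in Step 4 halts after $\mathrm{poly}$ iterations, $\operatorname{rank}L_0\le r$, and $\|L_0-L\|_\infty\le B^{-1/5}$.*

### 3.3 Convergence of the Refinement

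**Theorem 3.4.** *With high probability, $\|L_h-L\|_F\le\delta_h$ and $\|L_h-L\|_\infty\le p^6\delta_h$ for all $h$. For each $t>B$, with high probability, $\|\ell_j-Az_t\|_\infty\le p^2\delta_j'$ for all $j$.*

## 4 Examples and the Threshold One Half

**Proposition 4.1.**

1. *Suppose that each column of $\Omega$ has at least $\gamma n$ ones, and that any two rows have at least $2\gamma B$ ones in common. Then $\Omega$ is $\gamma$-connected.*
2. *Let $n,B$ be even and satisfy Assumption 3. For every estimator there is a fixed $S$, with half of each row and column equal to zero, such that $\|\hat L-L\|_F\ge1/2$ with probability at least $1/3$.*

By part 1, a typical pattern with 1% clean entries qualifies, with $\gamma=10^{-5}$. So does every pattern with at most a $1/2-\gamma$ fraction of errors per row and column. Part 2 shows that $1/2$ is the exact threshold for arbitrary placement, and that some connectivity assumption is needed beyond it.

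## 5 Conclusion and Future Work

Randomness in the signal can replace both sparsity and randomness of the errors in robust PCA, in polynomial time and in one pass. We have not shown that the exponent $1/\gamma^2$ in Assumption 3 is optimal. Our proof also relies on Gaussian factors through Stein's identity. Extending it to other distributions, and to subspaces that change with time, is left open.

## 6 Appendix

We use three standard facts [Vershynin, 2010; Stewart and Sun, 1990].

- **Concentration.** For $\ell\le B$, an average of at least $B$ independent variables of sub-exponential norm at most $b$ is within $O(b\sqrt{\ell/B})$ of its mean, except with probability $3e^{-\ell}$. For sub-Gaussian variables, $b$ may be the root mean square of their sub-Gaussian norms. Taking $\ell=\mathrm{poly}$ allows a union bound over $e^{\mathrm{poly}}$ averages.
- **Davis–Kahan.** If self-adjoint $M,M'$ have no eigenvalue in a common interval of length $b$, their spectral projectors above it are within $O(\|M-M'\|_F/b)$ in Frobenius norm.
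- **Wedin.** If $M,M'$ have equal rank, then $\|M^\dagger-M'^\dagger\|_F\le3\|M^\dagger\|\|M'^\dagger\|\|M-M'\|_F$. Their row projectors, and their column projectors, are within $\|M^\dagger\|\|M-M'\|$ in operator norm.

All probabilistic claims below hold with high probability. In particular, $\|g_i\|^2,\|z_t\|^2\le p/\kappa$ and $G^\top G\approx I\approx Z^\top Z$. Hence $\|a_i\|\le p$, $\|L\|_\infty\le p$, $P\approx ZZ^\top$ and $Q\approx GG^\top$, and the $r$ nonzero singular values of $L$ exceed $0.9$.

Write the SVD of $\bar\Omega$ as $\sum_j\lambda_jb_jc_j^\top$. By definition, its rows and columns have squared norm at most $1/\gamma$.

### 6.1 Proof of Theorem 3.2

*Proof.* Lemma 6.3 below gives $\|\tilde L\|_{\rm row}\le p^2$. So $\tilde L$ has at most $16p^4$ singular values of size at least $1/4$. This gives the interval in Step 3 and the stated bounds on $W$, and shows $m\le p^5$.

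Take $F$ from Lemma 6.3. Let $U_j$ hold its first $j$ right singular vectors, in an SVD determined by $F$. Put $F'=F(I-P)\approx F$. Since $A^\top F\approx0$,
$$\tilde L^\top\tilde L\approx L^\top L+F'^\top F',$$
and the two summands have orthogonal ranges. By Weyl's inequality, neither $F'$ nor $F$ has a singular value in the middle half of the chosen interval, and each has exactly $m-r$ above it. Two applications of Davis–Kahan give $VV^\top\approx P+UU^\top$, where $U=U_{m-r}$.

Also $Z^\top U\approx0$, because $FZ\approx0$ and the singular values belonging to $U$ exceed $1/4$. Thus $[Z,U]$ is orthonormal up to a negligible error, and $VV^\top[Z,U]\approx[Z,U]$. The orthogonal polar factor $O$ of $V^\top[Z,U]$ therefore satisfies $VO\approx[Z,U]$. Finally,
$$w_i^\top O_1=\tilde L_iVO_1\approx(L_i+F_i)Z\approx a_i^\top.\qquad\square$$

**Lemma 6.1.** *For self-adjoint $M_1,M_2,E$ and $f\in\{f_1,f_2\}$,*
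$$\|f(M_1+M_2+E)-f(M_1)-f(M_2)\|_F\le\mathrm{poly}\cdot(\|E\|_F+\|M_1M_2\|_F).$$

*Proof.* Write $f(x)=\int\hat f(\xi)e^{\mathrm i\xi x}d\xi$. Then $\int\hat f=f(0)=0$, and
$$\int(1+\xi^2)|\hat f|=O(\|f\|_{L^1}+\|f^{(4)}\|_{L^1})=\mathrm{poly}.$$
Duhamel's formula gives
$$\|e^{\mathrm i\xi(M_1+M_2+E)}-e^{\mathrm i\xi M_1}e^{\mathrm i\xi M_2}\|_F\le|\xi|\|E\|_F+\tfrac12\xi^2\|M_1M_2-M_2M_1\|_F.$$
Since $|(e^{\mathrm i\xi x}-1)/x|\le|\xi|$, we also have
$$\|(e^{\mathrm i\xi M_1}-I)(e^{\mathrm i\xi M_2}-I)\|_F\le\xi^2\|M_1M_2\|_F.$$
Add the two bounds and integrate against $\hat f$. $\square$

**Lemma 6.2.** *There is a symmetric matrix $D$, depending only on $S$, with $\|D\|_F\le\mathrm{poly}\cdot R$ and $f_2(K)\approx P+f_2(D)$.*

*Proof.* Put $Y_0=\psi_R(S)$, $\Pi=\psi'(S/R)$, $\Gamma=\Pi^\top\Pi$ and $M=\Pi\circ L$. The first three are deterministic, and all positive powers of $\Gamma$ have entries in $[0,1]$. Write $|Y|=(Y^\top Y)^{1/2}$.

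*Numerator.* Taylor's theorem gives $\|Y-Y_0-M\|_\infty\le p^2/R$. By concentration, the entries
$$(Y_0^\top M)_{tt'}=z_{t'}\cdot\operatorname{avg}_i(Y_0)_{it}\Pi_{it'}a_i,\qquad (Y_0M^\top)_{ij}=a_j\cdot\operatorname{avg}_t(Y_0)_{it}\Pi_{jt}z_t$$
are at most $\mathrm{poly}\cdot R/\sqrt B$ in size, which is negligible. Apply Lemma 6.1 to the dilations $\left(\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\right)$ of $N=Y_0$, $M$ and $Y-Y_0-M$. Since $f_1$ is even and $\|M\|\le p$,
$$f_1(|Y|)\approx f_1(|Y_0|)+(M^\top M)^q .$$

Concentration also gives, for all $t,t'$ and $1\le j<q$,
$$\operatorname{avg}_i\Pi_{it}\Pi_{it'}a_ia_i^\top\approx\Gamma_{tt'}\Lambda^2,\qquad \operatorname{avg}_\tau(\Gamma^j)_{t\tau}\Gamma_{\tau t'}z_\tau z_\tau^\top\approx(\Gamma^{j+1})_{tt'}I .$$
By induction on $j$, $((M^\top M)^j)_{tt'}\approx(\Gamma^j)_{tt'}\,z_t^\top\Lambda^{2j}z_{t'}$ for $j\le q$. Each step multiplies the previous error by at most $p^2$, so the total loss is $\mathrm{poly}$. Thus
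$$f_1(|Y|)\approx f_1(|Y_0|)+\Gamma^q\circ(Z\Lambda^{2q}Z^\top).\tag{1}$$
Each term has Frobenius norm at most $\mathrm{poly}\cdot R$, because $|f_1(x)|\le\mathrm{poly}\cdot|x|$.

*Denominator.* Entrywise, $\Pi\ge\Omega/2\ge\gamma\bar\Omega/2$. We have $c_1(t)\ge\sqrt\gamma$ and $\sum_j\lambda_j^2c_j(t)^2\le1/\gamma$. Hence
$$\big((\bar\Omega^\top\bar\Omega)^q\big)_{tt'}\ge\gamma-(1-\gamma)^{2q-2}/\gamma\ge\gamma-e^{-2/\gamma}/\gamma\ge\gamma/2 .$$
So every entry of $\Gamma^q$ is at least $(\gamma/2)^{2q+1}\ge1/\mathrm{poly}$.

Next, $\hat\Pi=\Pi+R^{-1}\psi''(S/R)\circ L+O(p^2/R^2)$ entrywise. In $\hat\Pi^\top\hat\Pi$, the terms linear in $L$ are at most $\mathrm{poly}/(R\sqrt B)$, by concentration over the $a_i$. Therefore
$$\|(\hat\Pi^\top\hat\Pi)^q-\Gamma^q\|_\infty\le\mathrm{poly}/R^2 .$$

*Quotient.* Replacing the denominator of $K$ by $\Gamma^q$ changes $K$ by at most $\mathrm{poly}\cdot R\cdot R^{-2}$ in Frobenius norm. So (1) gives
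$$K\approx Z\Lambda^{2q}Z^\top+D,\qquad D=f_1(|Y_0|)\oslash\Gamma^q.$$
As $D$ is deterministic, $\|DZ\|_F\le\mathrm{poly}\cdot\|D\|_F/\sqrt B$ is negligible. The nonzero eigenvalues of $Z\Lambda^{2q}Z^\top$ lie in $[1/2,p^{2q}]$, where $f_2=1$. Lemma 6.1 completes the proof. $\square$

**Lemma 6.3.** *We have $\|H\|_\infty,\|H'\|_\infty,\|\tilde L\|_{\rm row}\le p^2$. There is a matrix $F$, depending only on $(A,S)$, such that $\|F\|_{\rm row}\le p^2$ and the following are negligible:*
$$\|HP-L\|_{\rm row},\quad\|QH'-L\|_{\rm col},\quad\|\tilde L-L-F\|_{\rm row},\quad\|FZ\|_{\rm row},\quad\|A^\top F\|_F.$$

*Proof.* Clean entries satisfy $|X_{it}|\le2p$, so the denominators of $H$ and $H'$ are at least $\gamma/2$. Together with $0\le f_2\le1$, this gives the first three bounds.

Condition on $A$. Gaussian integration by parts gives
$$\mathbb E[\psi_p(X_{it})z_t]=a_i\,\mathbb E\psi'(X_{it}/p).$$
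By concentration of numerator and denominator, $H_iZ\approx a_i^\top$. Hence $H_iP\approx L_i$. Exchanging the roles of $G$ and $Z$ proves the claim for $H'$.

Define $\bar H$ by replacing the numerator and denominator of $H$ by their expectations given $A$. The denominators change negligibly, so $\|\bar H\|_\infty\le p^2$. Put $F=\bar Hf_2(D)$, so that $\|F\|_{\rm row}\le p^2$. Apply sub-Gaussian concentration to the numerators, with each column of $f_2(D)$ as weights. This gives
$$\|(H_i-\bar H_i)f_2(D)\|\le\mathrm{poly}\cdot(1+\|f_2(D)\|_F)/\sqrt B,$$
which is negligible because $\|f_2(D)\|_F=O(\|D\|_F)$. Lemma 6.2 now gives $\tilde L_i\approx L_i+F_i$.

Since $F$ is independent of $Z$, concentration gives $F_iZ\approx0$. Finally, $F$ depends on $A$ only through the norms $\|a_i\|$. Given these norms, the $a_i$ are independent, centered and bounded by $p$. So $A^\top F\approx0$. $\square$

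### 6.2 Proof of Theorem 3.3

*Proof.* By Lemmas 6.4 and 6.5 below, the loops halt, $(W-\hat W)P_*\approx0$ and $\|\hat W(I-P_*)\|\le1/8$. The singular values of $W$ are at least $1/4$. So the kernel of $(W-\hat W)(I-P_*)$ is exactly the range of $P_*$, and its other singular values are at least $1/8$.

Davis–Kahan gives $\hat P_*\approx P_*$. Hence
$$W\hat P_*V^\top\approx(WO_1)(VO_1)^\top\approx L.$$
Both ends have rank $r$, so their pseudoinverses are negligibly close. By Lemma 6.3, the matrices
$$L_0,\qquad HL^\dagger H'=(HP)L^\dagger(QH'),\qquad LL^\dagger L=L$$
then differ negligibly in every entry. $\square$

**Lemma 6.4.** *For all $i$, all $\|u\|\le p^2$ and all $\Phi\in\mathcal F(u)$, we have $\|\mathrm{st}_i(\Phi)\|\le\mathrm{poly}$ and $P_*\mathrm{st}_i(\Phi)\approx0$. Each loop in Step 4 halts after $\mathrm{poly}$ iterations, with $\|u\|\le p^2$ and $P_*u\approx P_*w_i$.*

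*Proof.* The weight $\chi$ and its first two derivatives are $O(e^{-\|v\|\sqrt{\gamma/(2m)}})$, and the monomials have degree $O(\gamma^{-2})$. So the summand defining $\mathrm{st}_i(\Phi)$ is bounded by $\mathrm{poly}$ and is $\mathrm{poly}$-Lipschitz in $(v,u,w_i)$. Both bounds are uniform in $x$.

Let $y_t$ be row $t$ of $U_{m-r}$, and put
$$\Phi_t(z)=\Phi(O_1z+O_2y_t,\ a_i\cdot z+S_{it}).$$
Theorem 3.2 and the chain rule give
$$O_1^\top\mathrm{st}_i(\Phi)\approx\operatorname{avg}_t\big(z_t\Phi_t(z_t)-\nabla\Phi_t(z_t)\big).\tag{2}$$

Condition on $A$, and fix deterministic values of $m,O,u$. The summands on the right of (2) are then independent and bounded by $\mathrm{poly}$. They have mean zero by Gaussian integration by parts, so their average is negligible.

Take a union bound over $i$, $m$, the discrete parameters of $\Phi$, and $1/B$-nets for $O$ and $u$. There are $e^{\mathrm{poly}}$ cases. The right side of (2) is $\mathrm{poly}$-Lipschitz in $(O,u)$, because $\operatorname{avg}_t\|(z_t,y_t)\|^2\le2m$. The bound therefore holds for all $m,O,u$, including those that depend on the data.

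An iteration of Step 4 lowers $\|u\|^2$ by at least
$$\min\{1/200,\ (200\|u-u'\|)^{-2}\}\ge1/\mathrm{poly}.$$
This proves termination and the norm bound. Every iterate is a convex combination of $w_i$ and points $u'$ with $P_*u'\approx P_*w_i$. So $P_*u\approx P_*w_i$, whatever the number of iterations. $\square$

**Lemma 6.5.** *When the loop halts, $\|(I-P_*)u\|\le1/8$.*

*Proof.* Fix $i$. Write $w=w_i$, $d=(I-P_*)u$ and $\delta=\|d\|$, and suppose that $\delta>1/8$.

*The stopping rule.* For every $\Phi\in\mathcal F(u)$,
$$p^{7k}|\langle u,\mathrm{st}_i(\Phi)\rangle|\le\langle u,w-u\rangle+1/200\le2p^4 .$$
In particular $\langle u,w-u\rangle\ge-1/200$. By Lemma 6.4, replacing the first argument $u$ by $d$ changes both inner products negligibly. Since $\delta^2/2>1/128$, we get
$$b:=\langle d,w-u\rangle/\delta\ge-\delta/2 .$$
We also get $|\langle d/\delta,\mathrm{st}_i(\Phi)\rangle|\le1/2$ for every linear combination $\Phi$ of members of $\mathcal F(u)$ whose absolute coefficients sum to at most $p^{6k}$. Call these combinations *admissible*.

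Introduce the variables $\xi=d\cdot v/\delta$ and $e=x-u\cdot v$. All averages below are over $(v,x)=(v_t,X_{it})$, so $\operatorname{avg}\xi^2=1$. Let $\dot\chi$ be the derivative of $\chi$ along $d/\delta$. It satisfies $|\dot\chi|\le\chi\le1$. For an admissible $\Phi=\chi\,\varphi(\xi,e)$, the chain rule turns the last bound into
$$\Big|\operatorname{avg}\,(\xi\chi-\dot\chi)\varphi-\operatorname{avg}\,\chi\,(\partial_\xi\varphi+b\,\partial_e\varphi)\Big|\le\frac12 .\tag{3}$$

*Moments.* Put $M_j=\operatorname{avg}\chi\xi^{2j}$. For $1\le j\le k+1$, the choice $\varphi=\xi^{2j-1}$ is admissible, since its absolute coefficients sum to at most $m^{k+1/2}$. Using $2|\xi|^{2j-1}\le\xi^{2j}+\xi^{2j-2}$ in (3) gives
$$M_j\le\tfrac12(M_j+M_{j-1})+(2j-1)M_{j-1}+\tfrac12.$$
So $M_j\le(4j-1)M_{j-1}+1$, and by induction $M_j\le4^jj!$.

*A test that detects clean entries.* Choose a power of two $\zeta$ such that $\rho=\delta/\zeta\in[\rho_0,2\rho_0]$. Then $\gamma/16000\le\zeta\le p^2$, so $\zeta$ is an allowed scale and $\zeta\ge\sigma$. Take
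$$\varphi(\xi,e)=\sum_{j=0}^k\psi^{(j)}(e/\zeta)\frac{(\rho\xi)^j}{j!}.$$
This is admissible, since its absolute coefficients sum to at most $3(2\rho_0\sqrt m)^k\le p^{6k}$. It is a Taylor approximation to $\psi(\omega)$, where
$$\omega=e/\zeta+\rho\xi=(x-P_*u\cdot v)/\zeta .$$
With $T_j=|\rho\xi|^j/j!$, Taylor's theorem gives
$$|\varphi-\psi(\omega)|\le T_{k+1},\quad|\rho^{-1}\partial_\xi\varphi-\psi'(\omega)|\le T_k,\quad|\zeta\,\partial_e\varphi-\psi'(\omega)|\le T_{k+1}.$$
For $j\in\{k,k+1\}$, the moment bound and $j!\ge(j/3)^j$ give
$$\operatorname{avg}\chi T_j^2\le\frac{(4\rho^2)^j}{j!}\le\Big(\frac{12\rho^2}{j}\Big)^j\le4^{-k}.\tag{4}$$

*The contradiction.* By Theorem 3.2 and Lemma 6.4, the vector $(\omega_t)_t$ is negligibly close to $S_i/\zeta$. Since $\operatorname{avg}\|v_t\|^2=m$, Markov's inequality gives $\chi\ge1/5$ for all but a $\gamma/2$ fraction of the times. On clean entries, $\psi'(S_{it}/\zeta)\ge1/2$. Hence $\operatorname{avg}\chi\psi'(S_{it}/\zeta)\ge\gamma/20$, and
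$$J:=\operatorname{avg}\chi\psi'(\omega)\ge\gamma/25.$$

By (4), both $\rho^{-1}\operatorname{avg}\chi\partial_\xi\varphi$ and $\zeta\operatorname{avg}\chi\partial_e\varphi$ lie in $[0.9J,1.1J]$. As $b/\zeta\ge-\rho/2$, the second average in (3) is at least
$$(0.9-0.55)\rho J\ge14.$$
By Cauchy–Schwarz and (4), the first average is at most $2(\pi+2^{-k})\le7$ in absolute value. This contradicts (3). $\square$

### 6.3 Proof of Theorem 3.4

Let $\mathcal PM=QM+MP-QMP$. This is the orthogonal projector onto the tangent space $\mathcal T$ of the rank-$r$ matrices at $L$.

*Proof.* We show by induction that $L_h$ has rank at most $r$ and that $\Delta=L_h-L$ satisfies
$$\|\Delta\|_F\le\delta,\qquad\|\Delta\|_{\rm row},\ \|\Delta\|_{\rm col}\le p^3\delta,\qquad\text{where }\delta=\delta_h\le B^{-1/5}.\tag{5}$$
Theorem 3.3 is the base case.

*Consequences of (5).* The rank is exactly $r$, $\|L_h^\dagger\|\le2$, and $\|\hat P-P\|,\|\hat Q-Q\|=O(\delta)$. All four projectors have rows of norm $O(p)$; for example, $\hat Q=L_hL_h^\dagger$. The identity $(I-\hat Q)\Delta(I-P)=0$ gives
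$$\Delta=\Delta P+\hat Q\Delta-\hat Q\Delta P,\qquad \Delta-\mathcal P\Delta=(I-Q)\hat Q\Delta(I-P).$$
Thus $\|\Delta\|_\infty=O(p^4\delta)\le p^6\delta$ and $\|\Delta-\mathcal P\Delta\|_F=O(\delta^2)$.

Let $\zeta=\sigma+p^6\delta$ and $\Psi=\mathrm{clip}_\zeta(S)$. Clipping is monotone and 1-Lipschitz, and at this level it does not act on clean entries. Therefore
$$Y=\Psi-\Theta\circ\Delta\qquad\text{with }\Omega\le\Theta\le1\text{ entrywise}.$$
Put $\eta=\zeta(\nu+\delta)+\delta^2$. Since $\sigma\le c\gamma^2$ and $\sigma\nu\le\gamma^2\delta/C_1$, the constants can be chosen to make $\eta/(\gamma^2\delta)$ as small as we wish. By Lemma 6.6(2) below, $\|\Psi\hat P\|_{\rm row}$ and $\|\hat Q\Psi\|_{\rm col}$ are $O(\eta)$. It follows that $\|Y\hat P\|_F,\|\hat QY\|_F=O(\delta)$.

The new iterate has rank at most $r$. Expanding Step 6, its error is
$$\Delta^+=\Delta+Y\hat P+\hat QY(I-\hat P)+(I-\hat Q)(Y\hat P)L_h^\dagger(\hat QY).\tag{6}$$

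*Frobenius norm.* Since $\|Y\|_F\le\zeta$, the estimates above show that $\Delta^+$ is within $O(\eta)$ of $\mathcal P\Delta-\mathcal P(\Theta\circ\mathcal P\Delta)$. By Lemma 6.6(3), the self-adjoint map $M\mapsto M-\mathcal P(\Theta\circ M)$ on $\mathcal T$ has spectrum in $[0,1-\gamma^2/9]$. Hence $\|\Delta^+\|_F\le(1-\gamma^2/10)\delta$.

*Rows and columns.* Put $y=\Delta_i\hat P$. Then $\|\Delta_i-y\|=\|L_i(P-\hat P)\|=O(p\delta)$. Row $i$ of the third term in (6) has norm $O(p\delta)$, and row $i$ of the fourth has norm $O(p^3\delta^2)$. So $\Delta_i^+$ is within $O(p\delta)$ of $y-(\Theta_i\circ y)\hat P$.

By Lemma 6.6(1) and $\|\hat P-P\|=O(\delta)$, this self-adjoint map on the range of $\hat P$ has spectrum in $[0,1-\gamma/2]$. Therefore
$$\|\Delta^+_i\|\le(1-\gamma/2)p^3\delta+O(p\delta)\le(1-\gamma^2/10)p^3\delta .$$
For columns, write the middle terms of (6) as $\hat QY+(I-\hat Q)Y\hat P$ and argue in the same way. This proves (5) for $h+1$.

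*Later samples.* Now let $\delta=\delta_{\bar h}$, $\Delta=\hat L-L$ and $\ell=Az_t$. With high probability $\|\ell\|_\infty\le p$, and parts 1 and 2 of Lemma 6.6 hold for this column by the same proof. We have $\hat Q\ell-\ell=(I-\hat Q)\Delta L^\dagger\ell$, so $\|\hat Q\ell-\ell\|_\infty=O(p^4\delta)$.

Put $e_j=\ell_j-\hat Q\ell$, which lies in the range of $\hat Q$. Then $\|e_0\|\le\delta'_0$. If $\|e_j\|\le\delta'_j$, then $\|e_j\|_\infty=O(p\delta_j')$, and so $\|\ell_j-\ell\|_\infty\le p^2\delta'_j$. No clean entry is clipped, and the column argument above gives
$$\|e_{j+1}\|\le(1-\gamma/2)\delta_j'+O(p^4\delta)+O\big((\sigma+p^2\delta'_j)(\nu+\delta)\big)\le(1-\gamma/4)\delta'_j .$$
The last step uses $\sigma\nu\le\delta\le p^{-6}\delta_j'$. This completes the induction on $j$. $\square$

**Lemma 6.6.** *The following hold, together with the column analogues of 1 and 2.*

1. *$\operatorname{avg}_t\Omega_{it}y_t^2\ge\frac34\gamma\|y\|^2$ for every $i$ and every $y$ in the range of $P$.*
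2. *$\|\mathrm{clip}_\zeta(S)P\|_{\rm row}=O(\zeta\nu)$ for all $\zeta>0$ simultaneously.*
3. *$\|\Omega\circ M\|_F^2\ge\frac19\gamma^2\|M\|_F^2$ for every $M\in\mathcal T$.*

*Proof.* 1. By concentration,
$$\operatorname{avg}_t\Omega_{it}z_tz_t^\top\approx\alpha_iI,\qquad\operatorname{avg}_i\Omega_{it}g_ig_i^\top\approx\beta_tI.\tag{7}$$
The claim follows because $\alpha_i,\beta_t\ge\gamma$.

2. As a function of $1/\zeta$, the vector $\mathrm{clip}_\zeta(S_i)/\zeta$ is piecewise linear with at most $B$ breakpoints, and is eventually constant. So it stays in the convex hull of $B+1$ fixed vectors in $[-1,1]^B$. For each such vector $y$, the average $\operatorname{avg}_ty_tz_t$ is a centered Gaussian with covariance at most $I/B$. Its norm is $O(\nu)$ except with probability $n^{-12}$. A union bound proves the claim, and columns are treated in the same way.

3. Write $M_{it}=d_i\cdot z_t+g_i\cdot e_t$. For an $r\times r$ matrix $N$, replacing $(d_i,e_t)$ by $(d_i+N^\top g_i,\ e_t-Nz_t)$ leaves $M$ unchanged. We may therefore assume that $\operatorname{avg}_t\beta_te_tz_t^\top=0$. Put
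$$E_1^2=\operatorname{avg}_i\alpha_i\|d_i\|^2,\qquad E_2^2=\operatorname{avg}_t\beta_t\|e_t\|^2 .$$
Then $\|M\|_F^2\le3(E_1^2+E_2^2)/\gamma$.

Expand $\|\Omega\circ M\|_F^2$. By (7), the two square terms equal $E_1^2$ and $E_2^2$ up to a negligible relative error. The cross term is $2\sum_j\lambda_j\langle N_j,N'_j\rangle$, where
$$N_j=\operatorname{avg}_ib_j(i)\sqrt{\alpha_i}\,g_id_i^\top,\qquad N'_j=\operatorname{avg}_tc_j(t)\sqrt{\beta_t}\,e_tz_t^\top .$$
Our normalization gives $N_1'=0$.

At most $p^5$ indices have $\lambda_j\ge p^{-2}$, and for them $\|b_j\|_\infty,\|c_j\|_\infty\le p^3$. By concentration, the vectors $(b_j(i)G_{il})_i$, for these $j$ and $l\le r$, have Gram matrix $\approx I$. So the sum of $\|N_j\|_F^2$ over these indices is at most $(1+\gamma/4)E_1^2$. The same holds for $N'_j$ and $E_2$.

For the other indices, Bessel's inequality gives $\sum_j\|N_j\|_F^2\le pE_1^2$ and $\sum_j\|N_j'\|_F^2\le pE_2^2$. Hence
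$$\Big|\sum_j\lambda_j\langle N_j,N_j'\rangle\Big|\le\big((1-\gamma)(1+\gamma/4)+1/p\big)E_1E_2\le(1-\gamma/2)E_1E_2.$$
Thus $\|\Omega\circ M\|_F^2\ge\frac\gamma3(E_1^2+E_2^2)\ge\frac{\gamma^2}9\|M\|_F^2$. $\square$

### 6.4 Proof of Proposition 4.1

*Proof.* 1. The bounds on $\alpha_i$ and $\beta_t$ are immediate. The matrix $\bar\Omega\bar\Omega^\top$ is similar to the Markov kernel with entries $\alpha_i^{-1}\operatorname{avg}_t\Omega_{it}\Omega_{jt}/\beta_t\ge2\gamma$. This kernel contracts the oscillation of any function by a factor $1-2\gamma$. So $\lambda_2^2\le1-2\gamma\le(1-\gamma)^2$.

2. Split the rows and the columns into halves. Let $S$ vanish on the two diagonal blocks and have independent $\mathcal N(0,b^2)$ entries elsewhere. Negating $g_i$ and $z_t$ on the second halves turns $L$ into a matrix $L'$ with the same law. It equals $L$ on the diagonal blocks and $-L$ elsewhere. With high probability $\|L-L'\|_F^2\approx2\operatorname{tr}\Lambda^2\ge2$, so no estimate is within $1/2$ of both.

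For fixed factors, the total variation distance between the laws of $L+S$ and $L'+S$ tends to zero as $b\to\infty$. For large $b$, every estimator therefore errs by at least $1/2$ with probability at least $1/3$. By averaging, the same holds for some fixed $S$. $\square$
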